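# Short Convergence Proofs for Two Gradient Methods with Adaptive Step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Gao and Dai showed that, on strictly convex quadratics, their adaptive steepest descent (ASD) method is Q-linearly convergent and their adaptive Barzilai-Borwein (ABB) method is R-linearly convergent. We give short, self-contained proofs of both theorems. The ASD estimate, with its original constant, is read off from a parabola without the Kantorovich inequality. For ABB, we weight the gradient by a large negative power of the Hessian. Jensen's inequality then gives a contracting scalar recurrence, which replaces the usual induction over eigencomponents. Applying the same argument a second time shows that the worst-case asymptotic factor of ABB, over all starting points and positive first step-sizes, is $(K-1)/(K+1)$, where $K$ is the condition number.

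**Keywords:** gradient method; adaptive step-size; Barzilai-Borwein method; linear convergence; weighted norm; Jensen's inequality.

## 1 Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$, and let $b\in R^n$. The problem

$$\min f(x)=\frac12x^tAx-b^tx \tag{1}$$

has the solution $x^*=A^{-1}b$. A gradient method approaches it through the iterates

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b, \tag{2}$$

and stops if $g_k=0$. Throughout, we write

$$\|x\|_A=\sqrt{x^tAx},\qquad K=\frac{\lambda_n}{\lambda_1},\qquad c=\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}.$$

The steepest descent (SD) and minimal gradient (MG) step-sizes are

$$\alpha_k^{SD}=\frac{g_k^tg_k}{g_k^tAg_k},\qquad \alpha_k^{MG}=\frac{g_k^tAg_k}{g_k^tA^2g_k}.$$

The first minimizes $f(x_k-\alpha g_k)$ over $\alpha$. Their reciprocals are weighted means of the eigenvalues. Together with the Cauchy-Schwarz inequality, this gives

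$$1/\lambda_n\leqslant\alpha_k^{MG}\leqslant\alpha_k^{SD}\leqslant1/\lambda_1. \tag{3}$$

The Barzilai-Borwein (BB) method [2] uses one of these step-sizes with a delay of one iteration.

In 2006, Zhou, Gao and Dai [14] proposed two rules that switch between a short and a long step. For parameters $\kappa,\delta\in(0,1)$, their ASD method takes

$$\alpha_k=\begin{cases}\alpha_k^{MG},&\text{if }\alpha_k^{MG}/\alpha_k^{SD}>\kappa;\\ \alpha_k^{SD}-\delta\,\alpha_k^{MG},&\text{otherwise.}\end{cases} \tag{4}$$

Their ABB method starts from some $\alpha_0>0$ and takes, for $k\geqslant1$,

$$\alpha_k=\begin{cases}\alpha_{k-1}^{MG},&\text{if }\alpha_{k-1}^{MG}/\alpha_{k-1}^{SD}<\kappa;\\ \alpha_{k-1}^{SD},&\text{otherwise.}\end{cases} \tag{5}$$

The convergence result of [14] has two parts. Theorem 3.1 there gives an explicit Q-linear rate for ASD by means of the Kantorovich inequality. Theorem 3.2 there asserts the R-linear convergence of ABB. This is the harder part, because ABB is not monotone, and it is obtained by quoting a theorem of Dai [3] on the gradient methods with retards of Friedlander *et al.* [5].

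Dai's theorem descends from the analyses of the BB method by Raydan [9] and by Dai and Liao [4], which control the eigencomponents of the gradient one after another. Li and Sun [7] shortened this induction considerably and obtained the factor $1-1/K$ for the BB method. Their proof distinguishes two modes for each component, defines one constant per eigenvalue recursively, and rules out a first iteration at which the bound fails. Li and Huang [8] extended such componentwise bounds to a broad class of retarded and hybrid rules. This is the simplest earlier route to the ABB theorem that we know.

Azmi and Kunisch [1] proved R-linear convergence in Hilbert spaces by spectral analysis, allowing either BB step-size at each iteration. More recently, Yang and Yuan gave two proofs for fixed BB rules. One combines a Lyapunov function with compactness and an induction over spectral faces [12]. The other upgrades Raydan's theorem by compactness [13]. They also showed, using ergodic theory, that $c$ is the sharp asymptotic factor of each fixed rule [11].

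In this paper we prove both theorems of [14] at full strength, using no earlier convergence result. For ASD the simplification consists in combining two classical observations. For ABB it rests on an estimate that we have not found in the literature: the numbers $u_k=\|A^{-p}g_k\|_2$ satisfy

$$u_{k+1}\leqslant\Big(1-\frac1K\Big)u_k+\frac Kp\,u_{k-1}\qquad(k\geqslant2,\ p\geqslant1).$$

The two coefficients sum to less than one as soon as $p>K^2$, and the theorem follows. No induction over eigenvalues, argument by contradiction, or compactness is needed.

Section 2 derives this estimate, and Section 3 proves the two theorems. Section 4, which those proofs do not use, determines the worst-case factor of ABB. Section 5 contains some closing comments.

## 2 Derivation of the weighted estimate

An orthogonal change of variables preserves all the norms and step-sizes above, so we take $A=diag(\lambda_1,\dots,\lambda_n)$. By (2), the components of the gradient obey

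$$g_{k+1}^{(i)}=(1-\alpha_k\lambda_i)\,g_k^{(i)}. \tag{6}$$

In particular,

$$|g_{k+1}^{(i)}|\leqslant K\,|g_k^{(i)}|\qquad\text{whenever }0<\alpha_k\leqslant1/\lambda_1. \tag{7}$$

The motivation is an observation that already underlies [9] and [4]. A step amplifies only the components with $\lambda_i>2/\alpha_k$. If $\alpha_k\leqslant\alpha_{k-1}^{SD}$, then $g_{k-1}$ must have substantial weight on smaller eigenvalues than these. Instead of exploiting this one component at a time, we build it into the norm: *after multiplication by $A^{-p}$ with $p$ large, the components that can grow form a negligible part of $g_{k-1}$.* The next theorem turns this idea into an estimate.

**Theorem 2.1** *Let $p\geqslant1$ and put $u_j=\|A^{-p}g_j\|_2$ for the iteration* (2)*. Suppose that, for some $k\geqslant1$, we have $g_{k-1}\neq0$, $0<\alpha_{k-1}\leqslant1/\lambda_1$ and $0<\alpha_k\leqslant\alpha_{k-1}^{SD}$. Then*

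$$u_{k+1}\leqslant(1-\alpha_k\lambda_1)\,u_k+\frac Kp\,u_{k-1}. \tag{8}$$

**Proof:** With the weights $w_i=(g_{k-1}^{(i)})^2/\|g_{k-1}\|_2^2$, the eigenvalues have mean $1/\alpha_{k-1}^{SD}$. Jensen's inequality for the convex function $\lambda^{-2p}$ therefore gives

$$\alpha_k^{2p}\leqslant\Big(\sum_iw_i\lambda_i\Big)^{-2p}\leqslant\sum_iw_i\lambda_i^{-2p}=\frac{u_{k-1}^2}{\|g_{k-1}\|_2^2}. \tag{9}$$

Next, for every $i$,

$$|1-\alpha_k\lambda_i|\leqslant(1-\alpha_k\lambda_1)+\frac{(\alpha_k\lambda_i)^p}{p}. \tag{10}$$

Indeed, both terms on the right are nonnegative by (3). The first suffices when $\alpha_k\lambda_i\leqslant1$. The second suffices otherwise, by Bernoulli's inequality $t^p\geqslant1+p(t-1)$.

Multiply (10) by $\lambda_i^{-p}|g_k^{(i)}|$ and take Euclidean norms. By (6) and the triangle inequality,

$$u_{k+1}\leqslant(1-\alpha_k\lambda_1)\,u_k+\frac1p\,\alpha_k^p\|g_k\|_2 .$$

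Finally, (7) and (9) give $\alpha_k^p\|g_k\|_2\leqslant K\alpha_k^p\|g_{k-1}\|_2\leqslant Ku_{k-1}$. □

## 3 Convergence rate analyses

We begin with the ASD method, which has no delay and needs no weighting. Its step is a relaxed SD step in the sense of Raydan and Svaiter [10], so its effect is determined by a parabola. We bound the minimum of this parabola by the textbook comparison with the best constant step-size (see, e.g., [6]).

**Theorem 3.1** *Apply the ASD method* (2), (4) *to problem* (1)*, with $\kappa,\delta\in(0,1)$, and put $s=\min\{\kappa,1-\kappa\}$. At every iteration $k\geqslant0$ with $g_k\neq0$,*

$$\|x_{k+1}-x^*\|_A<\sqrt{c^2+(1-c^2)(1-s)^2}\;\|x_k-x^*\|_A. \tag{11}$$

*The factor is less than one, so the method is monotone and converges Q-linearly.*

**Proof:** Let $r=\alpha_k^{MG}/\alpha_k^{SD}\in(0,1]$ and write $\alpha_k=(1-\tau)\alpha_k^{SD}$. Rule (4) says that $\tau=1-r$ if $r>\kappa$, and $\tau=\delta r$ if $r\leqslant\kappa$. Hence

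$$0\leqslant\tau<\max\{1-\kappa,\kappa\}=1-s.$$

The function

$$\varphi(\alpha)=\|(I-\alpha A)(x_k-x^*)\|_A^2=2\big(f(x_k-\alpha g_k)-f(x^*)\big)$$

is a parabola with its minimum at $\alpha_k^{SD}$, so

$$\varphi(\alpha_k)=\tau^2\varphi(0)+(1-\tau^2)\,\varphi(\alpha_k^{SD}).$$

For $\bar\alpha=2/(\lambda_1+\lambda_n)$ we have $|1-\bar\alpha\lambda_i|\leqslant c$ for all $i$. Thus $\varphi(\alpha_k^{SD})\leqslant\varphi(\bar\alpha)\leqslant c^2\varphi(0)$, and

$$\varphi(\alpha_k)\leqslant\big[c^2+(1-c^2)\tau^2\big]\varphi(0).$$

Since $0\leqslant\tau<1-s$, $c<1$ and $\varphi(0)>0$, this gives (11). □

The condition $g_k\neq0$ is implicit in [14], since (4) is undefined without it.

We turn to the ABB method. By (3), whichever branch of (5) is taken,

$$1/\lambda_n\leqslant\alpha_k\leqslant\alpha_{k-1}^{SD}\qquad(k\geqslant1). \tag{12}$$

Nothing else about the rule is needed.

**Theorem 3.2** *Apply* (2) *to problem* (1) *with any $\alpha_0>0$ and any step-sizes satisfying* (12)*, for example those of the ABB method with any $\kappa\in(0,1)$. Unless the iteration stops at a zero gradient, $\|g_k\|_2$ tends to zero R-linearly. More precisely, for $0<\eta<1/K$ and $p=K/\eta^2$,*

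$$\|g_k\|_2\leqslant(K+1)K^{p}\Big(1-\frac1K+\eta\Big)^{k-2}\|g_1\|_2\qquad(k\geqslant2). \tag{13}$$

**Proof:** Put $a_k=1-\alpha_k\lambda_1$ and $U_k=u_k+\eta u_{k-1}$. For $k\geqslant2$, relations (3) and (12) show that $0\leqslant a_k\leqslant1-1/K$ and that Theorem 2.1 applies. Adding $\eta u_k$ to both sides of (8), we get

$$U_{k+1}\leqslant(a_k+\eta)u_k+\eta^2u_{k-1}\leqslant(a_k+\eta)\,U_k. \tag{14}$$

Hence $U_k\leqslant(1-1/K+\eta)^{k-2}U_2$. This yields (13), because $\|g_k\|_2\leqslant\lambda_n^pU_k$ and, by (7), $U_2\leqslant(K+1)\lambda_1^{-p}\|g_1\|_2$. □

Both convergence theorems of [14] are now proved.

Longer delays cause no further difficulty. Suppose that $1/\lambda_n\leqslant\alpha_k\leqslant\alpha_{\nu(k)}^{SD}$ for all $k\geqslant0$, where $\max\{0,k-m\}\leqslant\nu(k)\leqslant k$ and $m$ is fixed. In the proof of Theorem 2.1, replace $g_{k-1}$ by $g_{\nu(k)}$ and use $\|g_k\|_2\leqslant K^m\|g_{\nu(k)}\|_2$. For $p=2K^{m+1}$ and $q=1-1/(2K)$ this gives

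$$u_{k+1}\leqslant\Big(1-\frac1K\Big)u_k+\frac{K^m}{p}\,u_{\nu(k)}\leqslant q\max\{u_k,u_{\nu(k)}\},$$

so $u_k\leqslant q^{k/(m+1)}u_0$ by induction on $k$.

The step-sizes of [5] have the form $g_{\nu(k)}^tA^{\rho-1}g_{\nu(k)}/g_{\nu(k)}^tA^{\rho}g_{\nu(k)}$ with an integer $\rho\geqslant1$. They are at least $1/\lambda_n$, and they are nonincreasing in $\rho$ by the Cauchy-Schwarz inequality. So this argument also proves the result of Dai [3] that is quoted in [14].

## 4 The worst-case rate of the ABB method

So far we have used only the lower bound $\alpha_k\geqslant1/\lambda_n$. The ABB step-sizes satisfy the stronger condition

$$\alpha_{k-1}^{MG}\leqslant\alpha_k\leqslant\alpha_{k-1}^{SD}\qquad(k\geqslant1), \tag{15}$$

which allows us to repeat the argument with a positive power of $A$.

We combine the two estimates through a weighted geometric mean. Its exponents, and the scalar inequality behind them, are due to Yang and Yuan [11, 12], who apply them to the two extreme eigencomponents of the gradient. Here they are applied to two norms of the whole gradient, so a bound on $\|g_k\|_2$ follows directly.

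**Theorem 4.1** *Apply* (2) *to problem* (1) *with any $\alpha_0>0$ and any step-sizes satisfying* (15)*, and suppose that no gradient vanishes. For $0<\eta<1/K$ and $p=K/\eta^2$,*

$$\|g_k\|_2\leqslant(K+1)K^{p+1}(c+\eta)^{k-2}\|g_1\|_2\qquad(k\geqslant2). \tag{16}$$

*Consequently $\limsup_{k\to\infty}\|g_k\|_2^{1/k}\leqslant c$.*

**Proof:** Put $v_j=\|A^pg_j\|_A$ and $V_j=v_j+\eta v_{j-1}$. Let $k\geqslant2$ and $d_k=\alpha_k\lambda_n-1\geqslant0$.

With the weights $w_i=\lambda_i(g_{k-1}^{(i)})^2/\|g_{k-1}\|_A^2$, the eigenvalues have mean $1/\alpha_{k-1}^{MG}$. By (15) and Jensen's inequality,

$$\alpha_k^{-2p}\leqslant\Big(\sum_iw_i\lambda_i\Big)^{2p}\leqslant\sum_iw_i\lambda_i^{2p}=\frac{v_{k-1}^2}{\|g_{k-1}\|_A^2}.$$

Since $1-t\leqslant t^{-1}-1\leqslant t^{-p}/p$ for $0<t\leqslant1$, the counterpart of (10) is

$$|1-\alpha_k\lambda_i|\leqslant d_k+\frac{(\alpha_k\lambda_i)^{-p}}{p}.$$

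Multiplying by $\lambda_i^{p+1/2}|g_k^{(i)}|$, taking norms and using (7), we obtain

$$v_{k+1}\leqslant d_kv_k+\frac1p\,\alpha_k^{-p}\|g_k\|_A\leqslant d_kv_k+\eta^2v_{k-1}.$$

As in (14), it follows that $V_{k+1}\leqslant(d_k+\eta)V_k$. Inequality (14) itself also holds, because (15) implies (12).

Now let $\omega=\lambda_n/(\lambda_1+\lambda_n)$ and $W_k=U_k^{\omega}V_k^{1-\omega}$. The step-size cancels in the combination

$$\omega a_k+(1-\omega)d_k=\frac{\lambda_n(1-\alpha_k\lambda_1)+\lambda_1(\alpha_k\lambda_n-1)}{\lambda_1+\lambda_n}=c.$$

The weighted arithmetic-geometric mean inequality therefore gives

$$W_{k+1}\leqslant(a_k+\eta)^{\omega}(d_k+\eta)^{1-\omega}W_k\leqslant(c+\eta)W_k.$$

To return to the gradient, note that

$$\begin{aligned}U_k&\geqslant\lambda_n^{-p}\|g_k\|_2,&\qquad U_2&\leqslant(K+1)\lambda_1^{-p}\|g_1\|_2,\\ V_k&\geqslant\lambda_1^{p+1/2}\|g_k\|_2,&\qquad V_2&\leqslant(K+1)\lambda_n^{p+1/2}\|g_1\|_2.\end{aligned}$$

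Inserting these bounds into $W_k\leqslant(c+\eta)^{k-2}W_2$ proves (16). The last assertion follows by taking $k$-th roots and then letting $\eta\to0$. □

If $\lambda_1=\lambda_n$, then $c=0$ and ABB stops within two steps. If $\lambda_1<\lambda_n$, the classical slow trajectories of the SD and MG methods (compare [14, Section 2] and [7]) show that ABB attains the factor $c$ for every $\kappa$.

In both examples below, $\alpha_0=\bar\alpha=2/(\lambda_1+\lambda_n)$, and only the first and last components of $g_0$ are nonzero. A step of size $\bar\alpha$ multiplies these components by $c$ and $-c$, and so leaves the SD and MG step-sizes unchanged.

**Example 1** ($\kappa\leqslant1-c^2$): Take $g_0=(1,0,\dots,0,1)^t$. Then

$$\alpha_0^{SD}=\bar\alpha,\qquad \alpha_0^{MG}/\alpha_0^{SD}=\frac1{1+c^2}\geqslant1-c^2\geqslant\kappa.$$

Rule (5) always selects its second branch, and $\alpha_k=\bar\alpha$ for all $k$.

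**Example 2** ($\kappa>1-c^2$): Take $g_0=(\sqrt{\lambda_n},0,\dots,0,\sqrt{\lambda_1})^t$. Then

$$\alpha_0^{MG}=\bar\alpha,\qquad \alpha_0^{MG}/\alpha_0^{SD}=1-c^2<\kappa.$$

Rule (5) always selects its first branch, and again $\alpha_k=\bar\alpha$ for all $k$.

In either case $\|g_k\|_2=c^k\|g_0\|_2$. Hence the worst-case asymptotic factor of ABB, taken over all $x_0$ and all $\alpha_0>0$, is exactly $c$.

## 5 Concluding remarks and discussions

On strictly convex quadratics, the linear convergence of each adaptive method comes from one quantity that contracts at every step. For ASD it is the $A$-norm of the error. For ABB, from $k=2$ onward, it is $\|A^{-p}g_k\|_2+\eta\|A^{-p}g_{k-1}\|_2$. The single exponent $p$ does the work of the hierarchy of constants in the componentwise proofs. It appears only in the analysis, and the algorithms are unchanged.

The constants in (13) and (16) depend only on $K$ and $\eta$, and not on the dimension or on gaps between eigenvalues. They are very large, however, and for small $n$ the constants of [7] can be much better. The bounds should therefore be read as asymptotic statements rather than as practical iteration counts.

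Finally, the worst-case factor of ABB does not depend on $\kappa$, and it equals that of the fixed BB rules [11]. The practical advantage of adaptive switching reported in [14] thus cannot be explained by worst-case asymptotic rates.

## References

[1] B. Azmi and K. Kunisch, "Analysis of the Barzilai-Borwein step-sizes for problems in Hilbert spaces," J. Optim. Theory Appl., vol. 185, pp. 819–844, 2020.

[2] J. Barzilai and J.M. Borwein, "Two-point step size gradient methods," IMA J. Numer. Anal., vol. 8, pp. 141–148, 1988.

[3] Y.H. Dai, "Alternate step gradient method," Optimization, vol. 52, pp. 395–415, 2003.

[4] Y.H. Dai and L.Z. Liao, "R-linear convergence of the Barzilai and Borwein gradient method," IMA J. Numer. Anal., vol. 22, pp. 1–10, 2002.

[5] A. Friedlander, J.M. Martínez, B. Molina, and M. Raydan, "Gradient method with retards and generalizations," SIAM J. Numer. Anal., vol. 36, pp. 275–289, 1999.

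[6] A. Greenbaum, Iterative Methods for Solving Linear Systems, SIAM, Philadelphia, 1997.

[7] D. Li and R. Sun, "On a faster R-linear convergence rate of the Barzilai-Borwein method," arXiv:2101.00205, 2021.

[8] X. Li and Y. Huang, "A note on R-linear convergence of nonmonotone gradient methods," preprint, 2022. Cited here as described in [11, Section 1].

[9] M. Raydan, "On the Barzilai and Borwein choice of steplength for the gradient method," IMA J. Numer. Anal., vol. 13, pp. 321–326, 1993.

[10] M. Raydan and B.F. Svaiter, "Relaxed steepest descent and Cauchy-Barzilai-Borwein method," Computational Optimization and Applications, vol. 21, pp. 155–167, 2002.

[11] S. Yang and Y. Yuan, "The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces," arXiv:2608.07839, 2026.

[12] S. Yang and Y. Yuan, "Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics," arXiv:2609.12084, 2026.

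[13] S. Yang and Y. Yuan, "R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics," arXiv:2609.12100, 2026.

[14] B. Zhou, L. Gao, and Y.H. Dai, "Gradient methods with adaptive step-sizes," Computational Optimization and Applications, vol. 35, pp. 69–86, 2006.
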